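\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,times}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\operatorname{E}}
\newcommand{\PP}{\operatorname{P}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{The Complexity of the Discrete Bouncy Particle Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a smooth log-concave density in dimension $d$ with condition number $K$, the Bouncy Particle Sampler relaxes in order $d\sqrt K$ bounces, whereas the random walk Metropolis algorithm needs order $dK$ iterations. Simulating the former requires analytic bounds on the target. The Discrete Bouncy Particle Sampler needs no bounds and is exact for every target, but it turns back whenever a bounce is rejected. It has not been known how much of the speed-up survives.

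We determine the worst-case cost of the discrete algorithm. With an explicit tuning, it produces an effective sample in $O(d\sqrt K)$ gradient evaluations and $O(d\sqrt K+\sqrt d\,K)$ density evaluations. The result needs no third derivative and no warm start, and it covers light-tailed targets on which Hamiltonian Monte Carlo is not geometrically ergodic. A surrogate gradient with angular error $\theta$ adds $\theta dK$ to both counts. For $K$ up to exponential in $d$, we prove that no tuning improves the iteration count by more than logarithmic factors. Thus the speed-up survives in gradient evaluations at every condition number, and in density evaluations until $K$ reaches the dimension.
\end{abstract}

\section{Introduction}

Giving a Markov chain a persistent direction can reduce its relaxation time to the square root of that of a random walk (Diaconis et al., 2000). The Bouncy Particle Sampler (Bouchard-C\^ot\'e et al., 2018) achieves this in the condition number. Building on Andrieu et al.\ (2021), Lu \& Wang (2022) proved an $L^2$ convergence rate that amounts to $O(d\sqrt K)$ bounces for a log-concave target in dimension $d$ with condition number $K$. The corresponding figure for the random walk Metropolis algorithm is $dK$ (Andrieu et al., 2024). With a fixed step size, the Metropolis-adjusted Langevin algorithm does no better in the worst case, apart from a logarithm (Lee et al., 2021). However, the bounce times are simulated by thinning, and the output is correct only if a bound supplied by the user is valid.

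Sherlock \& Thiery (2022) removed that requirement. Their Discrete Bouncy Particle Sampler follows the guided walk of Gustafson (1998) and attempts a reflection whenever a step is rejected. If the reflection is rejected too, the particle reverses. Related schemes appear in Vanetti et al.\ (2017), Ludkin \& Sherlock (2023) and Bertazzi et al.\ (2023). Sherlock and Thiery derived a tuning rule from a diffusion limit for the isotropic Gaussian, the setting also of Bierkens et al.\ (2022) and Shiba \& Kamatani (2026). They observed robustness to light tails in simulations, and they left the choice of step size open. As far as we know, there is no quantitative convergence bound for their algorithm. In particular, it is not known whether it improves on a random walk by more than a constant. Reversals could destroy the gain, since they affect every direction at once, including those along which the particle has farthest to travel.

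This article settles the question. If the reflecting field is within an angle $\theta$ of the gradient, then the worst-case relaxation time of the optimally tuned algorithm is of order
\begin{equation}\label{eq.headline}
d\sqrt K+\sqrt d\,K+\theta\,dK .
\end{equation}
Theorem \ref{thm.upper} gives the upper bound. Theorem \ref{thm.lower} gives the lower bound, with a logarithmic loss in the last two terms only. The first term is the cost of the continuous-time sampler. The second is the price of the reversals, and it need not be paid in gradient evaluations. The third shows how accurate a surrogate gradient must be.

The closest result we know for an adjusted algorithm is that of Bou-Rabee (2026a), who obtains a $\sqrt K$ dependence for Metropolis-adjusted kinetic Langevin dynamics under a Lipschitz Hessian and a warm start; see also Bou-Rabee (2026b). We need neither assumption, nor a global bound on the Hessian. We do not claim that \eqref{eq.headline} is the lowest cost of any sampler. Given a global Hessian bound and a warm start, the Langevin algorithm mixes in $\widetilde O(\sqrt d\,K)$ iterations (Wu et al., 2022), and the proximal samplers of Chen et al.\ (2026) and Yuan et al.\ (2026) use $\widetilde O(d^{1/4}\sqrt K)$ queries. Lu \& Luo (2026) use such a bound to simulate the continuous-time sampler. Our bound holds in operator norm, for a chain that remains exact when every assumption fails.

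The proof of the upper bound uses a test function that is linear in the direction, as in Dolbeault et al.\ (2015), and controls it by Bochner's identity, as in Cao et al.\ (2023) and Lu \& Wang (2022). The new difficulty is that a constant fraction of steps may be rejected, so that the chain is not a small perturbation of a continuous-time process. We overcome it through an exact identity. A bounce traverses two edges of the underlying random walk. When both are counted, the Metropolis weight $\min\{\pi(x),\pi(y)\}$ of an edge is replaced by $\max\{\pi(x),\pi(y)\}$, and this weight can be integrated by parts.

Throughout, $\pi\propto e^{-U}$ is a positive density on $\mathbb R^d$ and $\varphi$ is the standard Gaussian density. We write $x\cdot y$ and $|x|$ for the Euclidean product and norm, $x\wedge y$ and $x\vee y$ for the minimum and maximum, and $x_+=x\vee0$. Expectations $\E$, inner products $\ip{\cdot,\cdot}$ and $L^2$ norms $\|\cdot\|$ refer to $\mu=\pi\otimes\varphi$. The letters $c$ and $C$, with or without subscripts, denote positive universal constants, and $a\lesssim b$ means $a\le Cb$.

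\section{The Discrete Bouncy Particle Sampler}

\subsection{Algorithm description}

We use the version with directions $u\sim \mathsf N(0,I/d)$ and step size $\delta$, and write $v=\sqrt d\,u$ and $h=\delta/\sqrt d$. Let $n(\cdot)$ be a measurable field of unit vectors, ideally parallel to $\nabla U$, and let $\sR_y=I-2n(y)n(y)^\top$. From the state $(x,v)$, define
\[
y=x+hv,\qquad v^*=\sR_yv,\qquad x^*=y+hv^* .
\]
Multiplying out the two acceptance probabilities of Sherlock \& Thiery (2022) shows that the particle does one of three things.
\begin{enumerate}
\item \textsc{Advance} to $(y,v)$, with probability $\alpha=\{\pi(x)\wedge\pi(y)\}/\pi(x)$.
\item \textsc{Bounce} to $(x^*,v^*)$, with probability $\beta=\{\pi(x)\wedge\pi(x^*)-\pi(y)\}_+/\pi(x)$.
\item \textsc{Reverse} to $(x,-v)$, with probability $b=\{\pi(x)-\pi(x^*)\vee\pi(y)\}_+/\pi(x)$.
\end{enumerate}
Denote this kernel by $M$. It needs at most two new density evaluations. It needs the field only when the advance is rejected, which at stationarity has probability $\varrho=\E(1-\alpha)$.

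The map $\iota(x,v)=(x^*,-v^*)$ is an involution that fixes $y$ and acts orthogonally on $v$. It therefore preserves both $\md x\,\varphi(v)\md v$ and the measure $\beta\mu$. Likewise, $(x,v)\mapsto(y,-v)$ preserves $\alpha\mu$. Hence $M$ preserves $\mu$, and its adjoint is $M^*=SMS$, where $S(x,v)=(x,-v)$.

\subsection{Direction dynamics}

Each application of $M$ is followed by a refreshment $O$ of strength $p\in(0,1]$. Either $v$ is redrawn with probability $p$, or it undergoes an Ornstein--Uhlenbeck update with autocorrelation $1-p$. For small $\delta$, the refreshment parameter $\kappa$ of Sherlock \& Thiery (2022) is of order $p/\delta$. Let $\Pi$ denote averaging over $v$. In both cases $0\preceq O\preceq I$ and $O\Pi=\Pi$, and expansion in Hermite polynomials gives
\begin{equation}\label{eq.O}
p\|f-\Pi f\|^2\le\ip{f,(I-O)f}\le p\|\nabla_vf\|^2 .
\end{equation}
One iteration has transition operator $P=MO$.

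\subsection{Measure of efficiency}

Following Chatterjee (2025), define the relaxation time as $\tau=\|(I-P)^{-1}\|$, the operator norm being taken on mean-zero functions in $L^2(\mu)$. Set $\tau=\infty$ if the inverse does not exist. The asymptotic variance of the ergodic average of a centred $F$ is $2\ip{F,(I-P)^{-1}F}-\|F\|^2\le2\tau\|F\|^2$. An effective sample of any square-integrable function therefore costs $O(\tau)$ density evaluations and $O(\varrho\tau)$ evaluations of the field.

\section{Algorithm tuning through non-asymptotic bounds}

\subsection{Upper bound}

Fix $0<m\le L$ and $\theta\in[0,1]$, and let $K=L/m$.
\begin{description}
\item[A1] The potential $U$ is convex and twice continuously differentiable, and $\pi$ satisfies the Poincar\'e inequality $\operatorname{Var}_\pi(f)\le m^{-1}\|\nabla f\|^2$.
\item[A2] For all $x$, $\nabla^2U(x)\preceq\{L\vee(L/d)^{1/2}|\nabla U(x)|\}\,I$.
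\item[A3] Wherever $\nabla U\ne0$, the sine of the angle between $n$ and $\nabla U$ is at most $\theta$.
\end{description}
The usual condition $mI\preceq\nabla^2U\preceq LI$ implies A1 and A2. The exact gradient corresponds to $\theta=0$, and every field satisfies A3 with $\theta=1$.

\begin{theorem}\label{thm.upper}
There are universal constants $c_*$ and $C$ with the following property. Let A1--A3 hold, let $\lambda=\delta\sqrt L\le c_*$ and $p\in(0,1]$, and set
\[
\tau_0=\frac{d+\lambda^2K+\theta^2dK}{p}+\frac{dKp}{\lambda^2},
\qquad
\tau_1=\tau_0+\frac{\sqrt{dK}}{\lambda p}.
\]
Then $\tau\le C\tau_0$ and $\varrho\le2\lambda$. Moreover, $\|P^kf\|\le2e^{-k/(C\tau_1)}\|f\|$ for every $k\ge0$ and every mean-zero $f\in L^2(\mu)$.
\end{theorem}

The proof is in Appendix \ref{app.upper}. The term $d/p$ arises because the energy can change appreciably only through refreshment. The last term of $\tau_0$ is the diffusive cost of refreshing too often. The remaining two terms come from the reversals.

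\subsection{Tuning of $\delta$ and $\kappa$}

\begin{corollary}\label{cor.tuning}
Let A1--A3 hold and put $t=K^{-1/2}+\theta$. With $\lambda=c_*(1\wedge t\sqrt d)$ and $p=\lambda t$,
\[
\tau\lesssim d\sqrt K+\sqrt d\,K+\theta dK,
\qquad
\varrho\tau\lesssim d\sqrt K+\theta dK .
\]
\end{corollary}

\begin{proof}
Since $\lambda^2\le dt^2$, we have $\tau_0\lesssim dKt/\lambda\lesssim dKt+\sqrt d\,K$. Also $\varrho\tau\lesssim\lambda\tau_0\lesssim dKt$.
\end{proof}

With the exact gradient, the prescription is
\[
\delta\asymp L^{-1/2}\min\{1,(d/K)^{1/2}\},\qquad\kappa\asymp\sqrt m .
\]
The refreshment is set by the largest length scale of the target. The step is set by the smallest, and is shortened once $K$ exceeds $d$.

One may instead take $\lambda=c_*$ and $p=1\wedge(K^{-1}+d^{-1}+\theta^2)^{1/2}$. Then $\tau_1$ is also of order \eqref{eq.headline}, so the $\chi^2$ divergence from the target decays exponentially on that time scale.

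\subsection{Lower bound}

\begin{theorem}\label{thm.lower}
There are universal constants $c$ and $d_0$ with the following property. Let $d\ge d_0$, $2\le K\le e^{cd}$ and $\theta\in[0,1]$. For every $\delta>0$ and $p\in(0,1]$, and for either form of refreshment, there exist a smooth potential with $mI\preceq\nabla^2U\preceq LI$ and a field satisfying A3 for which
\[
\tau\ge c\left\{d\sqrt K+\frac{\sqrt d\,K}{\log K}+\frac{\theta\,dK}{(\log K)^{3/2}}\right\}.
\]
There is also a Gaussian target in this class for which, with the exact gradient, $\varrho\tau\ge c\,d\sqrt K$.
\end{theorem}

The proof is in Appendix \ref{app.lower}. It bounds $\ip{F,(I-P)^{-1}F}$ from below for explicit functions $F$, so the conclusion also applies to asymptotic variances. The target may depend on the tuning, which matches Corollary \ref{cor.tuning}, where the tuning depends only on $d$, $m$, $L$ and $\theta$.

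For comparison, take the Gaussian target with precision $H=\operatorname{diag}(m,L,\dots,L)$. The random walk Metropolis algorithm accepts an increment $w$ with mean probability at most $\exp(-w^\top Hw/8)$. For proposal variance $h^2$ and $d\geq3$, the Dirichlet form of $x_1$ is therefore at most $h^2(1+Lh^2/4)^{-(d-1)/2}\lesssim1/(Ld)$, and the relaxation time is at least $c\,dK$. With the exact gradient, the worst-case gain from bouncing is thus of order $\sqrt{K\wedge d}$, up to a logarithm.

\subsection{Tail behaviour, approximate reflections and the dot product}

Every log-concave density satisfies a Poincar\'e inequality, and A2 holds for some $L$ whenever $\nabla^2U\preceq C'(1+|\nabla U|)I$ for a finite $C'$. Theorem \ref{thm.upper} therefore gives geometric convergence in $L^2$ for $U(x)=(x^\top Hx)^{a/2}/a$, with $H$ positive definite and any $a\ge2$. This confirms the behaviour that Sherlock \& Thiery (2022) observed for $a=4$, where Hamiltonian Monte Carlo is not geometrically ergodic (Livingstone et al., 2019).

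A surrogate field retains the full speed-up if $\theta\lesssim K^{-1/2}$. An arbitrary field gives $\tau\lesssim dK$. By Theorem \ref{thm.lower}, a fixed positive angular error can remove the gain, up to logarithms.

Sherlock \& Thiery (2022) tune the refreshment so that the mean dot product between the directions at the two ends of a flight, from one attempted bounce to the next, is about $0.2$. Under full refreshment, at most a fraction $p/\varrho$ of flights contain a refreshment, so a mean cosine of $0.2$ forces $p\ge0.4\varrho$. On the Gaussian target above with $\lambda\le1$, we have $\varrho\gtrsim\lambda$, and Lemma \ref{lem.slow} then gives $\tau\gtrsim dK$. The rule was designed for isotropic targets, and on ill-conditioned ones it forfeits the acceleration. With the exact gradient, the tuning of Corollary \ref{cor.tuning} keeps the mean cosine on this target within $O(K^{-1/2})$ of one.

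\section{Discussion}

Replacing thinning by a delayed rejection costs nothing in gradient evaluations, up to a constant. In density evaluations it costs a factor of $1\vee(K/d)^{1/2}$, up to a logarithm, and only a change of algorithm can avoid this. The loss comes from roughness of the Hessian on the scale of one step. For $\lambda$ of order one, such roughness can raise the reversal probability to order $d^{-1/2}$, from the order $d^{-1}$ that Sherlock \& Thiery (2022) observed for Gaussian targets.

Three questions remain. We do not know whether the logarithms in Theorem \ref{thm.lower} are needed. We have not treated directions that are uniform on the sphere. Finally, the lower bound concerns a single step size, and does not exclude a gain from drawing $\delta$ at random over several scales.

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

\textsc{Andrieu, C., Durmus, A., N\"usken, N. \& Roussel, J.} (2021). Hypocoercivity of piecewise deterministic Markov process-Monte Carlo. \textit{Ann. Appl. Probab.} \textbf{31}.

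\textsc{Andrieu, C., Lee, A., Power, S. \& Wang, A. Q.} (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. \textit{Ann. Appl. Probab.} \textbf{34}.

\textsc{Bakry, D., Barthe, F., Cattiaux, P. \& Guillin, A.} (2008). A simple proof of the Poincar\'e inequality for a large class of probability measures. \textit{Electron. Commun. Probab.} \textbf{13}.

\textsc{Baxendale, P. H.} (2005). Renewal theory and computable convergence rates for geometrically ergodic Markov chains. \textit{Ann. Appl. Probab.} \textbf{15}.

\textsc{Bertazzi, A., Dobson, P. \& Monmarch\'e, P.} (2023). Piecewise deterministic sampling with splitting schemes. arXiv:2301.02537.

\textsc{Bierkens, J., Kamatani, K. \& Roberts, G. O.} (2022). High-dimensional scaling limits of piecewise deterministic sampling algorithms. \textit{Ann. Appl. Probab.} \textbf{32}.

\textsc{Bou-Rabee, N.} (2026a). Persistence pays: square-root condition-number dependence for Metropolis-adjusted kinetic Langevin Monte Carlo with a non-reversibly updated accept/reject uniform. arXiv:2610.35781.

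\textsc{Bou-Rabee, N.} (2026b). Breaking resonance: square-root acceleration for Metropolis-adjusted randomized Hamiltonian Monte Carlo. arXiv:2611.32322.

\textsc{Bouchard-C\^ot\'e, A., Vollmer, S. J. \& Doucet, A.} (2018). The bouncy particle sampler: a nonreversible rejection-free Markov chain Monte Carlo method. \textit{J. Am. Statist. Assoc.} \textbf{113}.

\textsc{Cao, Y., Lu, J. \& Wang, L.} (2023). On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. \textit{Arch. Ration. Mech. Anal.} \textbf{247}.

\textsc{Chatterjee, S.} (2025). Spectral gap of nonreversible Markov chains. \textit{Ann. Appl. Probab.} \textbf{35}.

\textsc{Chen, F., Chewi, S., Lu, J. \& Zhang, M. S.} (2026). Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905.

\textsc{Chewi, S., Lu, C., Ahn, K., Cheng, X., Le Gouic, T. \& Rigollet, P.} (2021). Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. In \textit{Conference on Learning Theory}.

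\textsc{Cordero-Erausquin, D., Fradelizi, M. \& Maurey, B.} (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \textit{J. Funct. Anal.} \textbf{214}.

\textsc{Diaconis, P., Holmes, S. \& Neal, R. M.} (2000). Analysis of a nonreversible Markov chain sampler. \textit{Ann. Appl. Probab.} \textbf{10}.

\textsc{Dolbeault, J., Mouhot, C. \& Schmeiser, C.} (2015). Hypocoercivity for linear kinetic equations conserving mass. \textit{Trans. Am. Math. Soc.} \textbf{367}.

\textsc{Gustafson, P.} (1998). A guided walk Metropolis algorithm. \textit{Statist. Comput.} \textbf{8}.

\textsc{Lee, Y. T., Shen, R. \& Tian, K.} (2021). Lower bounds on Metropolized sampling methods for well-conditioned distributions. In \textit{Advances in Neural Information Processing Systems} \textbf{34}.

\textsc{Livingstone, S., Betancourt, M., Byrne, S. \& Girolami, M.} (2019). On the geometric ergodicity of Hamiltonian Monte Carlo. \textit{Bernoulli} \textbf{25}.

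\textsc{Lu, J. \& Luo, Y.} (2026). Windowed thinning and query complexity for the bouncy particle and Zigzag samplers. arXiv:2607.28413.

\textsc{Lu, J. \& Wang, L.} (2022). On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. \textit{Ann. Appl. Probab.} \textbf{32}.

\textsc{Ludkin, M. \& Sherlock, C.} (2023). Hug and hop: a discrete-time, nonreversible Markov chain Monte Carlo algorithm. \textit{Biometrika} \textbf{110}.

\textsc{Sherlock, C. \& Thiery, A. H.} (2022). A discrete bouncy particle sampler. \textit{Biometrika} \textbf{109}. arXiv:1707.05200.

\textsc{Shiba, H. \& Kamatani, K.} (2026). Diffusive scaling limits of forward event-chain Monte Carlo: provably efficient exploration with partial refreshment. arXiv:2602.17087.

\textsc{Vanetti, P., Bouchard-C\^ot\'e, A., Deligiannidis, G. \& Doucet, A.} (2017). Piecewise-deterministic Markov chain Monte Carlo. arXiv:1707.05296.

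\textsc{Villani, C.} (2009). Hypocoercivity. \textit{Mem. Am. Math. Soc.} \textbf{202}.

\textsc{Wei, D.} (2021). Diffusion and mixing in fluid flow via the resolvent estimate. \textit{Sci. China Math.} \textbf{64}.

\textsc{Wu, K., Schmidler, S. \& Chen, Y.} (2022). Minimax mixing time of the Metropolis-adjusted Langevin algorithm for log-concave sampling. \textit{J. Mach. Learn. Res.} \textbf{23}.

\textsc{Yuan, B., Guo, W. \& Chen, Y.} (2026). Reflected proximal dynamics for accelerated high-accuracy log-concave sampling and beyond. arXiv:2610.16248.

\endgroup

\appendix

\section{Proof of Theorem \ref{thm.upper}}\label{app.upper}

\subsection{Preliminaries}

Rescale space so that $h=1$, and set
\[
\Gamma=\lambda\vee|\nabla U|,\qquad A=\sqrt d+\lambda\sqrt K+\theta\sqrt{dK},\qquad B=\sqrt{dK}/\lambda .
\]
The assumptions then say that $0\preceq\nabla^2U\preceq(\lambda\Gamma/d)I$ and that the Poincar\'e constant is at most $B^2$. Note that $\tau_0\asymp A^2/p+B^2p$.

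We shall fix a large universal $r\ge3$ and then a small $c_*\le r^{-2}$. Let $R=r\sqrt d$. The function $\log\Gamma$ is $(\lambda/d)$-Lipschitz and $2R\lambda/d\le\log2$. Hence, for $|w|\le2R$,
\begin{equation}\label{eq.local}
\nabla^2U(x+w)\preceq\frac{2\lambda\Gamma(x)}{d}I,
\qquad
0\le U(x+w)-U(x)-w\cdot\nabla U(x)\le\frac{\lambda\Gamma(x)|w|^2}{d}.
\end{equation}
Let $\cB=\{|\nabla U|\le2\}$. We repeatedly use the following consequence of \eqref{eq.local}.
\begin{description}
\item[(W)] Let $z\in\cB$, and let $w$ be centred Gaussian with covariance at most $I$. On the event $|w|\le2R$, the ratio $\pi(z+w)/\pi(z)$ and its reciprocal are at most $Ce^{|w\cdot\nabla U(z)|}$. Their moments of any fixed order on this event are thus bounded by universal constants.
\end{description}

Functions in this appendix may be complex valued. Let $\cL g=\operatorname{tr}\nabla^2g-\nabla U\cdot\nabla g$. For $g\in C_c^\infty$, the Poincar\'e inequality gives $\|\nabla g\|\le B\|\cL g\|$, and Bochner's identity reads
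\begin{equation}\label{eq.bochner}
\|\cL g\|^2=\E|\nabla^2g|_{\rm F}^2+\E\big|(\nabla^2U)^{1/2}\nabla g\big|^2 .
\end{equation}
The functions $\cL g$, $g\in C_c^\infty$, are dense among the mean-zero functions in $L^2(\pi)$ (Cordero-Erausquin et al., 2004). Indeed, a function $F$ orthogonal to all of them lies in $H^1_{\rm loc}$ and satisfies $\|\zeta\nabla F\|\le2\|F\nabla\zeta\|$ for every cut-off $\zeta$, so it is constant.

For a real Lipschitz $F$ of compact support, integration by parts, as in Villani (2009), gives
\[
\E(|\nabla U|^2F^2)=\E(F^2\operatorname{tr}\nabla^2U+2F\nabla F\cdot\nabla U)\le(\lambda\|F\|+2\|\nabla F\|)\,\|\Gamma F\| .
\]
Since $\Gamma^2\le\lambda^2+|\nabla U|^2$ and $\lambda\le\Gamma$, it follows that
\begin{equation}\label{eq.weight}
\|\Gamma F\|\le2\lambda\|F\|+2\|\nabla F\| .
\end{equation}
Letting $F\uparrow1$ proves the bound on the rejection rate:
\[
\varrho=\iint\{\pi(x)-\pi(x+v)\}_+\,\md x\,\varphi(v)\md v\le\E|v\cdot\nabla U|\le\|\nabla U\|\le2\lambda .
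\]

For $f\in L^2(\pi)$, let $\cD(f)=\E|f(X')-f(X)|^2$, where $X$ and $X'$ are the positions before and after a stationary step of $M$. Write $e=f(y)-f(x)$. Each of $\E(\alpha|e|^2)$, $\|(M-I)f\|^2$ and $\|(P^*-I)f\|^2$ is at most $\cD(f)$.

\subsection{The tails}

The next lemma is a discrete form of the Lyapunov argument of Bakry et al.\ (2008).

\begin{lemma}\label{lem.tail}
If $r$ is large enough and $c_*$ is then small enough, $\E(\alpha\mid x)\ge1/4$ for all $x$, and
\[
\|f\,1_{\{|\nabla U|\ge1\}}\|\le\|f\|/4+C\cD(f)^{1/2}\qquad\text{for all }f\in L^2(\pi).
\]
\end{lemma}

\begin{proof}
Fix $x$ and let $t=|\nabla U(x)|$. Let $s=v\cdot\nabla U(x)\sim\mathsf N(0,t^2)$ and $s'=U(x+v)-U(x)$. With probability at least $1-r^{-2}$ we have $|v|\le R$, and then $0\le s'-s\le\lambda r^2(1\vee t)$ by \eqref{eq.local}. Suppose that $|k|\le1$, $|k'|\le1$ and $\int|k'|\le2$. Then $\E|k'(s+u)|\le1/(1\vee t)$ for almost every $u$, so
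\[
|\E k(s')-\E k(s)|\le\eta_0:=2r^{-2}+c_*r^2 .
\]
The choice $k(s)=1\wedge e^{-s}$ gives $\E(\alpha\mid x)\ge1/2-\eta_0$.

Now take $k(s)=(1\wedge e^{-s})(1-e^{s/2})$. Since $k(s)+k(-s)=(1-e^{-|s|/2})^2$, we have $\E k(s)\ge c_11_{\{t\ge1\}}$. Integrate the inequality
\[
|e|^2\ge|f(x)|^2(1-e^{s'/2})+|f(y)|^2(1-e^{-s'/2})
\]
against $\alpha\mu$, which is symmetric in $x$ and $y$. This gives
\[
\cD(f)\ge2\E\{|f(x)|^2k(s')\}\ge2c_1\|f1_{\{|\nabla U|\ge1\}}\|^2-2\eta_0\|f\|^2 .
\]
It suffices to arrange that $\eta_0\le(1/4)\wedge(c_1/16)$.
\end{proof}

\subsection{The test function}

\begin{lemma}\label{lem.test}
For each $g\in C_c^\infty$ there is a function $\psi(x,v)$ such that
\begin{equation}\label{eq.psi}
\|\psi\|+\|\nabla_v\psi\|\lesssim B\|\cL g\|,\qquad\|(M^*-I)\psi\|\lesssim A\|\cL g\| ,
\end{equation}
and such that, for all $f\in L^2(\pi)$,
\begin{equation}\label{eq.coercive}
\big|\E\{\psi\,(M-I)f\}+\E(f\,\cL g)\big|\le\big\{\|f\|/2+CA\,\cD(f)^{1/2}\big\}\|\cL g\| .
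\end{equation}
\end{lemma}

\begin{proof}
\textit{Step 1: construction.} Define the cut-offs
\[
\chi(x)=1\wedge(2-|\nabla U(x)|)_+,\qquad\zeta(v)=1\wedge(2-|v|/R)_+ .
\]
Let $\Phi$ be the radial function that vanishes at infinity and satisfies $\nabla\Phi=-v\zeta\varphi$. Then $0\le\Phi\le\varphi\,1_{\{|v|\le2R\}}$ and $\int\Phi=\E(|v|^2\zeta)/d\ge1-3r^{-2}\ge1/2$. Set
\[
W(x,y)=\pi(x)\vee\pi(y),\qquad
\omega(z)=\frac1{\pi(z)}\int W(z-v/2,z+v/2)\,\Phi(v)\,\md v .
\]
On $\cB$, \eqref{eq.local} and (W) give $c\le\omega\le C$. The logarithmic gradient in $z$ of $\pi(z\pm v/2)/\pi(z)$ is $\nabla U(z)-\nabla U(z\pm v/2)$, so they also give $|\nabla\omega|\lesssim\lambda\Gamma/\sqrt d$ there. Moreover $|\nabla\chi|\le\lambda\Gamma/d$. Define
\[
a=\chi\,\nabla g/\omega,\qquad\psi_t(x,v)=\zeta(v)\,v\cdot a(x+tv)\quad(0\le t\le1),\qquad\psi=\psi_0 .
\]
The field $a$ is Lipschitz, with compact support in $\cB$. The first bound in \eqref{eq.psi} follows from $\|a\|\lesssim\|\nabla g\|$.

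All error terms will be controlled by
\[
N=1_{\cB}\,\big\{\sqrt d\,|\nabla^2g|_{\rm F}+|\nabla U\cdot\nabla g|+(\lambda/\sqrt d+\theta)\,\Gamma|\nabla g|\big\}.
\]
By \eqref{eq.bochner}, $\|\nabla U\cdot\nabla g\|\le(\sqrt d+1)\|\cL g\|$. By \eqref{eq.weight} with $F=|\nabla g|$, we have $\|\Gamma\nabla g\|\lesssim\sqrt{dK}\,\|\cL g\|$. Hence $\|N\|\lesssim A\|\cL g\|$.

The matrix $\nabla a$ is $(\chi/\omega)\nabla^2g$ plus a term of rank one and size $|\nabla g||\nabla(\chi/\omega)|$. Therefore, almost everywhere,
\begin{equation}\label{eq.a}
|\dv a|+|\nabla a|_{\rm F}+|\nabla U\cdot a|+(\lambda/\sqrt d+\theta)\,\Gamma|a|\lesssim N .
\end{equation}

\medskip
\textit{Step 2: three estimates.} For a function $w(x,v)$, let $\|w\|_*^2=\E(|w|^2/\alpha)$. Then $\|w\|\le\|w\|_*$ and $|\E(ew)|\le\cD(f)^{1/2}\|w\|_*$. We claim that
\begin{equation}\label{eq.three}
\|\psi_t-\psi_{t'}\|_*+\|b\,\psi_1\|_*+\|\beta(\psi_1+\psi_1\circ\iota)\|_*\lesssim\|N\| .
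\end{equation}
In each case, change variables from $x$ to the point $z\in\cB$ at which $a$ or $\nabla a$ is evaluated. By (W), the density $\pi(x)/\alpha$ equals $\pi(z)$ times a factor with bounded moments in $v$ on $\{|v|\le2R\}$. By H\"older's inequality, it is enough to bound the $L^4(\varphi)$ norm of the integrand, for fixed $z$, by $CN(z)$.

For the first term, $\psi_t-\psi_{t'}=\zeta\int_{t'}^tv^\top\nabla a(x+uv)\,v\,\md u$, and we take $z=x+uv$. The $L^4$ norm of $v^\top\nabla a(z)v$ is at most $C(|\dv a|+|\nabla a|_{\rm F})$, so \eqref{eq.a} applies.

For the other two terms take $z=y$, and write $G=\nabla U(y)$ and $U(y+w)=U(y)+w\cdot G+D(w)$. Then
\[
b\le|U(x^*)-U(x)|=|v\cdot(I+\sR_y)G+D(\sR_yv)-D(-v)| .
\]
By A3, $|(I+\sR_y)G|\le2\theta\Gamma$. The function $D(\sR_yv)-D(-v)$ changes sign under the isometry $v\mapsto-\sR_yv$. By \eqref{eq.local}, it is $C\lambda\Gamma/\sqrt d$-Lipschitz on the ball $|v|\le2R$. After composition with the projection onto that ball, it is a centred Lipschitz function of a Gaussian vector. Gaussian concentration shows that the $L^8$ norm of $b\zeta$ is at most $C(\theta+\lambda/\sqrt d)\Gamma$, which suffices by \eqref{eq.a}.

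Finally, $\psi_1+\psi_1\circ\iota=2\zeta\,(v\cdot n)(n\cdot a)$, with $n$ and $a$ evaluated at $y$. Convexity gives $\beta\le\{U(y)-U(x)\}_+\le|v\cdot G|$. The $L^4$ norm of the product is thus at most
\[
C|G||n\cdot a|\le C(|G\cdot a|+\theta\Gamma|a|)\lesssim N(y).
\]
This proves \eqref{eq.three}.

Since $\psi$ is odd in $v$,
\[
(M-I)\psi=\alpha(\psi_1-\psi_0)-\beta(\psi_0+\psi_0\circ\iota)-2b\,\psi_0 .
\]
Replace $\psi_0$ by $\psi_1$ in the last two terms. Invariance of $\beta\mu$ under $\iota$ gives $\|\beta\,(w\circ\iota)\|\le\|w\|$, so \eqref{eq.three} shows that $\|(M-I)\psi\|\lesssim\|N\|$. As $M^*=SMS$ and $\psi$ is odd, $(M^*-I)\psi$ has the same norm. This completes \eqref{eq.psi}.

\medskip
\textit{Step 3: from the minimum to the maximum.} Write $\simeq$ for equality up to $C\|N\|\cD(f)^{1/2}$. We have $(M-I)f=\alpha e+\beta(e-e\circ\iota)$. Using \eqref{eq.three}, the invariance of $\beta\mu$, and $\alpha+2\beta=2-\alpha-2b$,
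\begin{align*}
\E\{\psi(M-I)f\}&\simeq\E\{\psi_1(M-I)f\}\\
&=\E\{(\alpha+2\beta)\,e\,\psi_1\}-\E\{\beta\,e\,(\psi_1+\psi_1\circ\iota)\}
\simeq\E\{(2-\alpha)\,e\,\psi_{1/2}\}.
\end{align*}
The product $e\,\psi_{1/2}$ is unchanged by $(x,v)\mapsto(y,-v)$. Symmetrizing the weight $(2-\alpha)\pi(x)$ under this map gives $\pi(x)+\pi(y)-\pi(x)\wedge\pi(y)=W(x,y)$. Hence, with $x=z-v/2$ and $y=z+v/2$,
\begin{equation}\label{eq.edge}
\E\{\psi(M-I)f\}\simeq-\iint\{f(y)-f(x)\}\,W(x,y)\;a(z)\cdot\nabla\Phi(v)\,\md z\,\md v .
\end{equation}

\medskip
\textit{Step 4: integration by parts.} Integrate by parts in $v$, holding $y$ fixed in the term containing $f(y)$ and $x$ fixed in the term containing $f(x)$. No derivative falls on $f$. The right-hand side of \eqref{eq.edge} becomes
\begin{equation}\label{eq.theta}
-\iint\{f(y)\,\Theta_x+f(x)\,\Theta_y\}\,\Phi(v)\,\md z\,\md v,
\qquad
\Theta_x=\tfrac12W\dv a(z)+a(z)\cdot\nabla_xW ,
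\end{equation}
with $\Theta_y$ defined likewise. Almost everywhere, $\nabla_xW$ is either $0$ or $-W\nabla U(x)$. By \eqref{eq.local} and \eqref{eq.a}, it follows that $|\Theta_x|+|\Theta_y|\lesssim WN(z)$ for $|v|\le2R$.

We next replace $f(x)$ and $f(y)$ in \eqref{eq.theta} by $f(z)$. Let $w$ be an independent standard Gaussian vector, and let $z'=z-v/4+\sqrt{15}\,w/4$. Both $z'-z$ and $z'-x$ are standard Gaussian. On the event $|w|\le R$, which has probability at least $1/2$, we also have $|z'-z|\le2R$. Let $\int'$ denote integration against $\Phi(v)\varphi(w)\,\md z\,\md v\,\md w$ over this event. For $o=x$ and for $o=z$,
\[
\int'|f(z')-f(o)|\,WN(z)
\le\Big[\int'|f(z')-f(o)|^2\{\pi(z')\wedge\pi(o)\}\Big]^{1/2}
\Big[\int'\frac{W^2N(z)^2}{\pi(z')\wedge\pi(o)}\Big]^{1/2}.
\]
The first factor is at most $\{\E(\alpha|e|^2)\}^{1/2}\le\cD(f)^{1/2}$, and the second is at most $C\|N\|$ by (W). Since $|f(x)-f(z)|\le|f(z')-f(x)|+|f(z')-f(z)|$, the replacement of $f(x)$ is justified. The same argument applies to $f(y)$ after changing $v$ to $-v$.

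Now $\Theta_x+\Theta_y=\dv_z(Wa)$, and its integral against $\Phi$ is $\dv(\omega\pi a)=\dv(\chi\pi\nabla g)$. Therefore
\[
\E\{\psi(M-I)f\}\simeq-\E(f\,\cL g)+\E\{(1-\chi)f\,\cL g\}-\E(f\,\nabla\chi\cdot\nabla g).
\]
Lemma \ref{lem.tail} bounds the second term by $\{\|f\|/4+C\cD(f)^{1/2}\}\|\cL g\|$. For the third, $|\nabla\chi\cdot\nabla g|\le(2\lambda/d)^{1/2}|(\nabla^2U)^{1/2}\nabla g|$. By \eqref{eq.bochner}, this has norm at most $\|\cL g\|/4$ once $c_*\le1/32$. This proves \eqref{eq.coercive}.
\end{proof}

\subsection{The resolvent estimate}

Let $\nu$ be a complex number of modulus one, and let $f\in L^2(\mu)$ have mean zero and norm one. Set
\[
\eta=\|(P-\nu)f\|,\qquad\epsilon=(\eta/p)^{1/2},\qquad f_0=\Pi f,\qquad f_1=f-f_0 .
\]
We bound $\eta$ from below, and may assume that $\epsilon$ is smaller than a universal constant. Since $\|Pf\|^2\le\|Of\|^2\le\ip{f,Of}$, \eqref{eq.O} gives
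\begin{equation}\label{eq.diss}
p\|f_1\|^2\le\ip{f,(I-O)f}\le1-\|Pf\|^2\le2\eta .
\end{equation}
In particular, $\|f_1\|\lesssim\epsilon$ and $\|f_0\|\ge1/2$.

The operator $J=\Pi M\Pi$ is self-adjoint on $L^2(\pi)$. The kernel $\{\pi(x)\wedge\pi(y)\}\varphi(y-x)$ is positive definite, as a product of two such kernels (Baxendale, 2005). For $F\in L^2(\pi)$, Lemma \ref{lem.tail} therefore gives
\[
\ip{F,(I+J)F}\ge\tfrac12\E\{\alpha|F(x)+F(y)|^2\}\ge\E\{\alpha|F(x)|^2\}\ge\|F\|^2/4 .
\]
Hence $I-J\preceq4(I-J^2)$. The function $q(F)=(\|F\|^2-\|\Pi PF\|^2)^{1/2}$ is a seminorm on $L^2(\mu)$, bounded by $\|F\|$. We have $\|(I-\Pi)Pf\|\le\|f_1\|+\eta$, so $q(f)\lesssim\epsilon$ by \eqref{eq.diss}. Consequently,
\[
\cD(f_0)=2\ip{f_0,(I-J)f_0}\le8q(f_0)^2\le8\{q(f)+\|f_1\|\}^2\lesssim\epsilon^2 .
\]
Expanding $\ip{(P-I)f,f}$ in $f_0$ and $f_1$ now gives
\[
|\nu-1|\le\eta+\cD(f_0)/2+2\cD(f_0)^{1/2}\|f_1\|+2\|f_1\|^2\lesssim\epsilon^2 .
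\]

Consider the identity
\[
(M-I)f_0=(P-\nu)f+(\nu-1)f+(I-O)f-(M-I)Of_1 .
\]
Pair it with the function $\psi$ of Lemma \ref{lem.test}. The third term contributes at most $p^{1/2}\|\nabla_v\psi\|(2\eta)^{1/2}$, by \eqref{eq.O} and \eqref{eq.diss}. The fourth contributes at most $\|(M^*-I)\psi\|\|f_1\|$. Let $\cL g$ converge to the complex conjugate of $f_0$. Then \eqref{eq.psi} and \eqref{eq.coercive} yield
\[
1\lesssim A\epsilon+B\{\eta+|\nu-1|+(p\eta)^{1/2}\}.
\]
For $\nu=1$ this gives $1/\eta\lesssim A^2/p+B^2p+B\lesssim\tau_0$, because $B\le1/p+B^2p$. For general $\nu$ it gives $1/\eta\lesssim\tau_0+B/p=\tau_1$.

It remains to pass from the resolvent to powers of $P$. We use a discrete form of the Gearhart--Pr\"uss argument; compare Wei (2021). For an integer $j\ge1$, let $w_k=(j-|k-j|)_+$ and $G(\nu)=\sum_kw_k\nu^{-k}P^kf$. Then
\[
(\nu-P)G(\nu)=\sum_k(w_{k+1}-w_k)\,\nu^{-k}P^{k+1}f .
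\]
The bound $\|G(\nu)\|\lesssim\tau_1\|(\nu-P)G(\nu)\|$ and Parseval's identity on the unit circle give
\[
\tfrac23j^3\|P^{2j}f\|^2\le\sum_kw_k^2\|P^kf\|^2\lesssim j\tau_1^2 .
\]
Thus $\|P^{2j}f\|\le1/2$ for some $j\lesssim\tau_1$ that does not depend on $f$, and the exponential decay follows by iteration. In particular $I-P$ is invertible on mean-zero functions, and the case $\nu=1$ gives $\tau\lesssim\tau_0$. \qed

\section{Proof of Theorem \ref{thm.lower}}\label{app.lower}

Rescale so that $L=1$, and write $\sigma=h^2$. We may assume that $\tau$ is finite for every target considered. For a real centred $F$, let $f=(I-P)^{-1}F$. With $(Z_0,Z_1)$ a stationary step of $P$, set
\[
Q=\E\{f(Z_1)-f(Z_0)\}^2=2\ip{f,F}\le2\tau\|F\|^2 .
\]
As in \eqref{eq.diss},
\begin{equation}\label{eq.Q}
p\|f-\Pi f\|^2\le\ip{f,(I-O)f}\le\|f\|^2-\|Pf\|^2\le Q .
\end{equation}

\subsection{The cost of refreshing too rarely}

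The next lemma quantifies the reducibility, noted by Bouchard-C\^ot\'e et al.\ (2018), of the sampler without refreshment.

\begin{lemma}\label{lem.energy}
For the standard Gaussian target with the exact gradient and $d\ge5$, we have $\tau\gtrsim(d/p)(1+\sigma/4)^{d/4}$.
\end{lemma}

\begin{proof}
Let $F_0(x,v)=\min_{k\in\mathbb Z}|x+khv|^2$. Advances and reversals leave $F_0$ unchanged. So do bounces, because $|y+tv^*|=|y-tv|$ for all $t$. Take $F=F_0-\E F_0$, so that $M^*F=F$. By \eqref{eq.O} and \eqref{eq.Q},
\[
\|F\|^2=\ip{F,(I-O)f}\le(p\,\|\nabla_vF\|^2Q)^{1/2},
\qquad\text{whence}\qquad
\tau\ge\frac{\|F\|^2}{2p\|\nabla_vF\|^2}.
\]
The variable $\xi=x\cdot v/|v|$ is standard Gaussian and independent of $v$. Since $|x|^2-\xi^2\le F_0\le|x|^2$, we have $\|F\|\ge\sqrt{2d}-\sqrt3$. The minimizing $k$ is zero unless $|\xi|\ge h|v|/2$, and it always satisfies $|k|h|v|\le2|\xi|$. Therefore
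\[
|\nabla_vF|\le4|\xi|\,\frac{|x|}{|v|}\,1_{\{|\xi|\ge h|v|/2\}} .
\]
The indicated event has probability at most $\E e^{-\sigma|v|^2/8}=(1+\sigma/4)^{-d/2}$. The Cauchy--Schwarz inequality gives $\|\nabla_vF\|^2\lesssim(1+\sigma/4)^{-d/4}$.
\end{proof}

\subsection{The cost of refreshments and reversals}

From now on, consider potentials
\begin{equation}\label{eq.class}
U(x)=\frac{x_1^2}{2K}+\sum_{i=2}^dU_1(x_i),\qquad\tfrac12\le U_1''\le1 .
\end{equation}
Write $\Delta=U(x^*)-U(x)$ and $\gamma=\min\{1,|\Delta|,\sigma\sum_{i\ge2}v_i^2/4\}$.

\begin{lemma}\label{lem.slow}
For any potential \eqref{eq.class} and any field,
\[
\tau\gtrsim\frac K\sigma\Big\{1+\E\Big(\frac{v_1^2}{\gamma+p}\Big)\Big\}^{-1}.
\]
In particular, $\tau\gtrsim Kp/\sigma$.
\end{lemma}

\begin{proof}
Take $F=x_1$, so that $\|F\|^2=K$ and $Q\le2\tau K$. Let $g=Of$ and $q=|g-g\circ S|$. Let $(Z,Z')$ be a stationary step of $M$. Jensen's inequality gives $\E\{g(Z')-f(Z)\}^2\le Q$, and \eqref{eq.Q} gives $\|f-g\|^2\le Q$. Together with \eqref{eq.Q}, these imply
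\begin{equation}\label{eq.g}
\E\{g(Z')-g(Z)\}^2\le4Q,\qquad p\|q\|^2\le4Q .
\end{equation}
The pairs $(Z,Z')$ and $(SZ',SZ)$ have the same law. Since $OF=F$,
\[
K=\ip{F,(I-M)g}=\E[(x_1'-x_1)\,g(Z')]=\tfrac12\E\big[(x_1'-x_1)\{g(Z')-g(SZ)\}\big].
\]
In all three transitions, $|x_1'-x_1|\le h(|v_1|+|v_1'|)$. Using the same symmetry again,
\begin{equation}\label{eq.K}
K\le h\,\E\{|v_1|\,|g(Z')-g(SZ)|\}\le h\{2Q^{1/2}+\E(|v_1|q)\}.
\end{equation}

Reversals contribute to the first bound in \eqref{eq.g}, which shows that $\E(bq^2)\le4Q$. Bounces give $\E\{\beta(g\circ S\circ\iota-g)^2\}\le4Q$. Composing with $\iota$ and adding shows that $\E\{\beta(q-q\circ\iota)^2\}\le16Q$.

Let $\cU=\{U(x+hv)\ge U(x-hv)\}$. On $\cU$, strong convexity gives $U(y)-U(x)\ge\sigma\sum_{i\ge2}v_i^2/4$. There are two cases.
\begin{itemize}
\item If $\Delta\ge0$, then $b=1-\exp[-\Delta\wedge\{U(y)-U(x)\}]\ge\gamma/2$.
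\item If $\Delta<0$, then $\beta=1-\alpha\ge\gamma/2$, and $\pi(x^*)\,(b\circ\iota)=\pi(x^*)-\pi(x)\ge\gamma\,\pi(x)$.
\end{itemize}
In the second case, use $q^2\le2(q-q\circ\iota)^2+2(q\circ\iota)^2$, and change variables by $\iota$ in the last term. The two cases together yield $\E(\gamma q^2;\cU)\lesssim Q$.

The function $|v_1|q$ is invariant under $S$, and $\cU\cup S\cU$ is the whole space. Hence
\[
\{\E(|v_1|q)\}^2\le4\,\E\{(\gamma+p)q^2;\cU\}\,\E\Big(\frac{v_1^2}{\gamma+p}\Big)\lesssim Q\,\E\Big(\frac{v_1^2}{\gamma+p}\Big).
\]
Substitute this into \eqref{eq.K} and use $Q\le2\tau K$.
\end{proof}

\subsection{Targets with frequent reversals}

The first example below oscillates on the scale of one step, like those used for the Langevin algorithm by Chewi et al.\ (2021) and Lee et al.\ (2021).

\begin{lemma}\label{lem.small}
Let $d$ be large and $\sigma$ be small enough, and let $0<\theta\le1/2$. The bound
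\begin{equation}\label{eq.smallball}
\E(v_1^2;|\Delta|<t)\lesssim t/b_0+e^{-c_2d}\qquad(t>0)
\end{equation}
holds in each of the following cases.
\begin{enumerate}
\item[(i)] The field is the exact gradient, $U_1(s)=3s^2/8+(\sigma/4)\sin(s/h)$, and $b_0=\sigma\sqrt d$.
\item[(ii)] The field is a suitable one satisfying A3, $U_1(s)=s^2/2$, and $b_0=\theta\sqrt{\sigma d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Work in the coordinates $(y,v)$. Given $y$, the density of $v$ is proportional to $\varphi(v)\pi(y-hv)$. Let $X(y,v)$ be a vector field with $X_1=0$. Set $\partial_X=X\cdot\nabla_v$ and $\Xi=X\cdot\{v-h\nabla U(x)\}-\dv_vX$. Apply integration by parts to $v_1^2$ times the truncation of $\Delta$ to $[-t,t]$. This gives
\[
\E(v_1^2\,\partial_X\Delta;|\Delta|<t)\lesssim t\|\Xi\| .
\]
Suppose that $\partial_X\Delta\ge c\Lambda$ outside an event of probability $Ce^{-cd}$, and that the $L^4$ norm of $\partial_X\Delta$ is at most $C\Lambda$. Then \eqref{eq.smallball} holds for any $b_0\lesssim\Lambda/\|\Xi\|$.

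To compute the derivative, let $V=U-\rho|\cdot|^2/2$ for a constant $\rho$. Since $\sR_y(x^*-y)=hv=y-x$, the quadratic part cancels, and
\begin{equation}\label{eq.gradDelta}
\nabla_v\Delta=h(I+\sR_y)\nabla U(y)+h\sR_y\{\nabla V(x^*)-\nabla V(y)\}+h\{\nabla V(x)-\nabla V(y)\}.
\end{equation}

(i) Take $\rho=3/4$, so that $\nabla V$ is $1$-Lipschitz. The first term of \eqref{eq.gradDelta} vanishes. For $i\ge2$, let
\[
u_i=\cos(y_i/h)(\cos v_i-1),\qquad X_i=u_i-\E(u_i\mid x_i).
\]
In the second term of \eqref{eq.gradDelta}, replace $\sR_y$ by $I$ and $x^*$ by $y+hv$. This gives
\[
\Big|\partial_X\Delta-\frac\sigma2\sum_{i\ge2}X_iu_i\Big|\le2\sigma\{|X\cdot n(y)|\,|v|+|X|\,|v\cdot n(y)|\}.
\]
Given $x$, the $X_i$ are independent, centred and bounded. Moreover $\E(X_iu_i\mid x)=\operatorname{Var}(u_i\mid x_i)\ge c$, this variance being a positive, continuous and periodic function of $x_i/h$. Each $x_i$ with $i\ge2$ has a density within a constant factor of that of $\mathsf N(0,4/3)$. Fix a small $\epsilon>0$. By Hoeffding's inequality and Gaussian tail bounds, outside an event of probability $Ce^{-cd}$,
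\[
\sum_{i\ge2}X_iu_i\ge cd,\quad|\nabla U(x)|\ge c\sqrt d,\quad|v|\le2\sqrt d,\quad|X\cdot n(x)|+|v\cdot n(x)|\le\epsilon\sqrt d .
\]
On this event, $|n(y)-n(x)|\le2h|v|/|\nabla U(x)|\lesssim h$. The error above is thus at most $C\sigma d(\epsilon+h)$, and $\partial_X\Delta\ge c\sigma d$ when $\epsilon$ and $\sigma$ are small. We always have $|\partial_X\Delta|\lesssim\sigma\sqrt d\,|v|$, so we may take $\Lambda=\sigma d$.

Finally, $\Xi$ is a sum of $d-1$ independent terms with bounded second moments, each of which is centred by integration by parts. Hence $\|\Xi\|\lesssim\sqrt d$.

(ii) Let $G=\nabla U(y)$. Choose measurably a unit vector $X(y)$ orthogonal both to $G$ and to the first coordinate axis, and set $n=(1-\theta^2)^{1/2}G/|G|-\theta X$. Take $\rho=1$, so that $\nabla V$ is parallel to the first axis. The first coordinate of $\sR_yX$ is at most $2\theta$ in size. By \eqref{eq.gradDelta},
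\[
\big|\partial_X\Delta-2h\theta(1-\theta^2)^{1/2}|G|\big|\le2\theta\sigma|v| .
\]
Outside an event of probability $Ce^{-cd}$, we have $|G|\ge\sqrt d/2$ and $|v|\le2\sqrt d$. We may therefore take $\Lambda=h\theta\sqrt d$. As $X$ does not depend on $v$, $\|\Xi\|^2=\E\{X^\top(I+\sigma\nabla^2U)X\}\le2$.
\end{proof}

\subsection{Conclusion of the proof}

Apply Lemma \ref{lem.energy} to the standard Gaussian, and Lemma \ref{lem.slow} to the Gaussian of the form \eqref{eq.class} with $U_1(s)=s^2/2$. Since $(1+\sigma/4)^{d/4}\ge1+\sigma d/16$, the product of the two relaxation times is at least $c\,(dK/\sigma)(1\vee\sigma d)$. For both targets $\varrho\gtrsim1\wedge(\sigma d)^{1/2}$, because a Gaussian with precision $H$ rejects an increment $w$ with mean probability at least $c\{1\wedge(w^\top Hw)^{1/2}\}$. Hence one of the two targets has $\varrho\tau\gtrsim d\sqrt K$. This proves the last assertion of the theorem, and also the first term of the bound on $\tau$.

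For the other two terms, we may assume that $\tau\le dK$ for the standard Gaussian, since otherwise there is nothing to prove. Lemma \ref{lem.energy} then gives $p\gtrsim1/K$ and $(1+\sigma/4)^{d/4}\lesssim K$. If $K\le e^{cd}$ with $c$ small and $d$ large, it follows that $\sigma\lesssim(\log K)/d$, that $\sigma$ is small enough for Lemma \ref{lem.small}, and that $e^{-c_2d}/p\lesssim1$. In either case of that lemma,
\[
\E\Big(\frac{v_1^2}{\gamma+p}\Big)
\lesssim1+\frac1{\sigma d}+\int_0^1\frac{\E(v_1^2;|\Delta|<t)}{(t+p)^2}\,\md t
\lesssim1+\frac1{\sigma d}+\frac{\log K}{b_0}.
\]
Lemma \ref{lem.slow} therefore gives
\[
\tau\gtrsim\frac K{\log K}\Big(\frac1d+\frac\sigma{b_0}\Big)^{-1}.
\]
In case (i), $\sigma/b_0=d^{-1/2}$, so $\tau\gtrsim\sqrt d\,K/\log K$. In case (ii), applied with $\theta/2$ in place of $\theta$ when $\theta>0$, we have $\sigma/b_0\lesssim(\log K)^{1/2}/(\theta d)$, so $\tau\gtrsim\theta dK/(\log K)^{3/2}$. The largest of the three lower bounds is at least a third of their sum, which proves the theorem. \qed

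\end{document}
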